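# A short proof of the strong consistency of partitioning estimates of conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong consistency of partitioning estimates of conditional distributions in integrated total variation, studied by Györfi and Kohler, is derived from a single application of Hoeffding's inequality and a union bound. One argument covers both discrete conditional distributions and conditional densities, and no consistency result from regression or density estimation is used. In the discrete case the original hypotheses are unchanged. In the density case the hypotheses of the original preprint are shown to be insufficient, and consistency is proved under an additional condition which is also necessary.

*Key words and phrases:* conditional density, conditional distribution, Hoeffding's inequality, partitioning estimate, total variation, universal consistency.

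## 1 Introduction

An estimate of a distribution which converges in total variation approximates the probabilities of all events at once. No estimate does this for every distribution on $\mathbb{R}^d$ (Devroye and Györfi (1990)). Relative frequencies do it for discrete distributions, and histograms do it for distributions with a density (Abou-Jaoude (1976)).

The same question arises in the presence of a covariate. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, where $X$ is $\mathbb{R}^d$-valued. Write $\mu$ and $\nu$ for the distributions of $X$ and $(X,Y)$, and $\mu_n$ and $\nu_n$ for the corresponding empirical distributions of the first $n$ observations. One looks for estimates with

$$\int \sup_B\left|\hat{\mathbf P}_n\{B|x\}-\mathbf P\{Y\in B|X=x\}\right|\mu(dx)\to0\quad a.s. \tag{1}$$

If $Y$ is discrete or has a conditional density, (1) follows from $L_1$ convergence of the estimated conditional probabilities or densities. The central result of Györfi and Kohler (2005) is that partitioning estimates converge in this sense without any smoothness assumption. It is their Theorem 1 in the discrete case and their Theorem 4 in the density case. We give a simpler proof of both, after a necessary correction of the second. Their rates of convergence and their Poisson plug-in estimate are not treated here.

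Györfi and Kohler deduce the discrete case from the strong consistency of the partitioning regression estimate (Theorem 23.1 in Györfi et al. (2002)). They then control the empty cells by a lemma of Devroye and Györfi (1985) on empirical cell probabilities. In the density case they split the error into three terms, by first replacing the random denominator of the estimate by its mean and then the numerator. Two terms are handled by the same lemma. The third requires the $L_1$ convergence of the cell averages of the conditional density. More recently, Angelim and Leite (2026) adapted the method of Lugosi and Nobel (1996) to treat both cases for data-dependent partitions. Their theorem allows $o(\sqrt{n/\log n})$ cells for the covariate, whereas $o(n)$ are allowed here.

We compare the estimate directly with a nonnegative step function $g$ which vanishes outside $o(n)$ cells. Since the estimate has mass at most one, only the set where it falls *below* $g$ matters. This set is automatically a union of some of those $o(n)$ cells, so a finite union bound applies. No intermediate estimates or cell averages are needed. The observations outside a bounded set and the mass of the empty cells never have to be controlled.

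The ingredients have familiar sources. The reduction of an $L_1$ distance to one set is due to Scheffé (1947). The use of the set where one candidate density exceeds another goes back to Yatracos (1985); see Li, Neykov and Balakrishnan (2021) for conditional densities. The union bound over unions of cells is standard for histograms (cf., e.g., Lugosi and Nobel (1996)), and a common dominating-measure notation for the two cases is also used by Angelim and Leite. Approximation by continuous functions appears in Györfi and Kohler's proof, and our step (12) is a one-sided form of their treatment of the denominator. Our contribution is to combine these into the one inequality of Lemma 1, which replaces the rest of the argument.

Section 2 states the result for discrete distributions and Section 3 the results for densities. Section 4 contains the proofs.

## 2 Estimating discrete conditional distributions

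All partitions below are nonrandom and consist of countably many nonempty Borel sets, and $0/0=0$. Let $\mathcal P_n$ be a partition of $\mathbb R^d$ and let $A_n(x)$ be its cell containing $x$. For $Y$ with values in $\mathbb N_0$, the partitioning estimate is

$$\hat{\mathbf P}_n\{y|x\}=\frac{\nu_n(A_n(x)\times\{y\})}{\mu_n(A_n(x))}.$$

Let $N_n(S)$ be the number of cells of $\mathcal P_n$ which meet the set $S$. The following is Theorem 1 of Györfi and Kohler (2005).

**Theorem 1** *Suppose that for every ball $S\subset\mathbb R^d$ centered at the origin*

$$\sup_{A\in\mathcal P_n:\,A\cap S\ne\emptyset}\operatorname{diam}(A)\to0 \tag{2}$$

*and*

$$N_n(S)/n\to0. \tag{3}$$

*Then for every distribution of $(X,Y)$ on $\mathbb R^d\times\mathbb N_0$*

$$\int\sum_{y=0}^\infty\left|\hat{\mathbf P}_n\{y|x\}-\mathbf P\{Y=y|X=x\}\right|\mu(dx)\to0\quad a.s.$$

## 3 Estimating conditional densities

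Now let $Y$ be $\mathbb R^{d'}$-valued, with conditional density $f(y|x)$ with respect to Lebesgue measure $\lambda$. Let $\mathcal Q_n$ be a partition of $\mathbb R^{d'}$ into cells of positive and finite measure. Write $B_n(y)$ for the cell containing $y$ and $M_n(T)$ for the number of cells which meet $T$. The histogram estimate is

$$f_n(y|x)=\frac{\nu_n(A_n(x)\times B_n(y))}{\mu_n(A_n(x))\,\lambda(B_n(y))}. \tag{4}$$

The analogue of (2) is that for every ball $T\subset\mathbb R^{d'}$ centered at the origin

$$\sup_{B\in\mathcal Q_n:\,B\cap T\ne\emptyset}\operatorname{diam}(B)\to0. \tag{5}$$

**Theorem 2** *Suppose that (2) and (5) hold, and that for all balls $S$ and $T$ centered at the origin*

$$N_n(S)\,M_n(T)/n\to0. \tag{6}$$

*Then for every $\mu$ and every conditional density $f$*

$$\int\!\!\int|f_n(y|x)-f(y|x)|\,\lambda(dy)\,\mu(dx)\to0\quad a.s. \tag{7}$$

**Remark 1.** In place of (6), Theorem 4 of the preprint of Györfi and Kohler assumes only that $N_n(S)/n\to0$ and $M_n(T)/n\to0$. In that form the statement is false. Let $(X,Y)$ be uniform on $[0,1]^2$ and let both partitions consist of intervals of length $n^{-2/3}$. Both conditions hold, as do (2) and (5). But $f_n$ vanishes outside at most $n$ squares of area $n^{-4/3}$, so the error in (7) is at least $1-n^{-1/3}$. The step which fails is the convergence of their term (17). This remark refers only to the version of November 9, 2005.

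The next theorem shows that nothing is lost in the correction: our argument proves (7) in every instance of the original statement in which (7) is true. We call the sets $A\times B$ with $A\in\mathcal P_n$ and $B\in\mathcal Q_n$ *rectangles*.

**Theorem 3** *Suppose that (2) and (5) hold, and fix $\mu$ and $f$. Then (7) holds if and only if there are nonrandom sets $U_n$ such that $U_n$ is a union of $o(n)$ rectangles and $\nu(U_n)\to1$.*

**Remark 2.** For cubes with side lengths $h_n\to0$ and $H_n\to0$, condition (6) means $nh_n^dH_n^{d'}\to\infty$. Theorem 3, applied to the uniform distribution on the unit cube, shows that this is necessary for universal consistency.

## 4 Proofs

Apart from dominated convergence and the Borel–Cantelli lemma, we use two textbook facts.

* **Hoeffding's inequality** (Hoeffding (1963), Theorem 2). If $Z_1,\dots,Z_n$ are independent with values in $[-1,1]$ and $t>0$, then $\mathbf P\{\frac1n\sum_{i=1}^n(Z_i-\mathbf EZ_i)>t\}\le e^{-nt^2/2}$.
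* **Denseness** (Rudin (1987), Theorems 2.18 and 3.14). For a Borel measure on a closed subset of a Euclidean space which is finite on compact sets, the continuous functions with compact support are dense in $L_1$.

In the discrete case let $\lambda$ be counting measure on $\mathbb N_0$, let $\mathcal Q_n$ consist of the singletons, and put $f(y|x)=\mathbf P\{Y=y|X=x\}$. Then $\hat{\mathbf P}_n\{y|x\}$ is the estimate (4).

In both cases $\mathcal Y$ denotes the space in which $Y$ takes its values. Integrals and the $L_1$ norm $\|\cdot\|$ are taken with respect to $\mu\otimes\lambda$. Thus $f$ is the density of $\nu$, and the claim is $\|f_n-f\|\to0$ a.s. By (4), every rectangle satisfies

$$\int_{A\times B}f_n=\frac{\nu_n(A\times B)}{\mu_n(A)}\,\mu(A). \tag{8}$$

Summing over $B$ and $A$ gives $\int f_n\le1=\int f$.

### 4.1 Proof of Theorem 1

The following lemma holds in both cases.

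**Lemma 1** *Let $g:\mathbb R^d\times\mathcal Y\to[0,\infty)$ be nonrandom, constant on each rectangle, and zero outside $k$ rectangles. Then for every $\varepsilon>0$*

$$\mathbf P\{\|f_n-f\|>2\|f-g\|+\varepsilon\}\le4^ke^{-n\varepsilon^2/8}. \tag{9}$$

**Proof.** The set $C=\{g>f_n\}$ is a union of some of the $k$ rectangles. With $s=2I_C-1$, where $I_C$ is the indicator of $C$, we have

$$|f-f_n|\le|f-g|+s\cdot(g-f_n)\le2|f-g|+s\cdot(f-f_n).$$

Integrating and using $\int(f-f_n)\ge0$, we get

$$\|f_n-f\|\le2\|f-g\|+2\int_C(f-f_n). \tag{10}$$

For $A\in\mathcal P_n$ put $w_A=\nu_n(C\cap(A\times\mathcal Y))/\mu_n(A)\in[0,1]$. By this definition and (8),

$$\nu_n(C)=\sum_Aw_A\,\mu_n(A)\qquad\text{and}\qquad\int_Cf_n=\sum_Aw_A\,\mu(A). \tag{11}$$

Hence

$$\begin{aligned}\int_C(f-f_n)&=\nu(C)-\nu_n(C)+\sum_Aw_A\,(\mu_n(A)-\mu(A))\\&\le\nu(C)-\nu_n(C)+\mu_n(D)-\mu(D),\end{aligned} \tag{12}$$

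where $D$ is the union of those $A$ whose summand is positive.

Each such $A$ has $w_A>0$, so it is the first factor of one of the $k$ rectangles. The random pair $(C,D)$ therefore belongs to a nonrandom list of at most $2^k\cdot2^k$ pairs. For a fixed pair in the list, the last line of (12) equals $\frac1n\sum_{i=1}^n(Z_i-\mathbf EZ_i)$ with

$$Z_i=I_D(X_i)-I_C(X_i,Y_i)\in[-1,1].$$

By Hoeffding's inequality this exceeds $\varepsilon/2$ with probability at most $e^{-n\varepsilon^2/8}$. The union bound over the list, together with (10), gives (9). □

**Proof of Theorem 1.** We use only two properties of the rectangles:

(a) For each point $(x,y)$, the diameter of $A_n(x)\times B_n(y)$ tends to zero.

(b) Each compact set contains only $o(n)$ rectangles.

Here (a) follows from (2). Property (b) follows from (3), because a compact set lies in some $S\times\{0,\dots,L\}$, which meets $(L+1)N_n(S)$ rectangles.

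Fix $\varepsilon>0$ and choose a continuous $u$ with compact support such that $\|f-u\|<\varepsilon$. Passing to the positive part, we may assume $u\ge0$. Put

$$g_n(x,y)=\inf_{A_n(x)\times B_n(y)}u.$$

Then $0\le g_n\le u$, and $g_n\to u$ pointwise by (a). By dominated convergence, $\|f-g_n\|\to\|f-u\|<\varepsilon$.

A rectangle on which $g_n\ne0$ is contained in the support of $u$, so by (b) the number $k_n$ of these rectangles is $o(n)$. For all large $n$, Lemma 1 yields

$$\mathbf P\{\|f_n-f\|>3\varepsilon\}\le4^{k_n}e^{-n\varepsilon^2/8}\le e^{-n\varepsilon^2/16}. \tag{13}$$

The Borel–Cantelli lemma, applied for $\varepsilon=1,1/2,1/3,\dots$, gives $\|f_n-f\|\to0$ a.s. □

### 4.2 Proof of Theorem 2

Property (a) follows from (2) and (5). Property (b) follows from (6), because a compact set lies in some $S\times T$, which meets $N_n(S)M_n(T)$ rectangles. So the preceding proof applies without change. □

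### 4.3 Proof of Theorem 3

Suppose that the sets $U_n$ exist. Since (a) holds, the functions $g_n$ of Section 4.1 satisfy

$$\|f-g_nI_{U_n}\|\le\|f-g_n\|+1-\nu(U_n)<\varepsilon$$

for all large $n$. Lemma 1 with $g=g_nI_{U_n}$ gives (13), where $k_n$ is now the number of rectangles in $U_n$. This implies (7) as before.

Conversely, suppose that (7) holds. Since $\|f_n-f\|\le2$, we have

$$\delta_n:=\mathbf E\|f_n-f\|+1/n\to0.$$

Put $t_n=\frac14\log(1/\delta_n)$, so that $t_n\to\infty$ and $t_n\le\frac14\log n\le n/2$. For $n$ so large that $t_n>0$, let $U_n$ be the union of the rectangles $R$ with $\nu(R)>t_n/n$. There are at most $n/t_n=o(n)$ of them.

The estimate vanishes on every rectangle which contains no observation, and $1-p\ge e^{-2p}$ for $0\le p\le1/2$. Therefore

$$\delta_n\ge\sum_R\nu(R)(1-\nu(R))^n\ge e^{-2t_n}(1-\nu(U_n))=\sqrt{\delta_n}\,(1-\nu(U_n)).$$

Hence $1-\nu(U_n)\le\sqrt{\delta_n}\to0$. □

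## References

[1] Abou-Jaoude, S. (1976). Conditions nécessaires et suffisantes de convergence $L_1$ en probabilité de l'histogramme pour une densité. *Annales de l'Institut Henri Poincaré* **12**, pp. 213–231.

[2] Angelim, F. and Leite, A. (2026). Partition Tree: conditional density estimation over general outcome spaces. arXiv:2602.04042.

[3] Devroye, L. and Györfi, L. (1985). Distribution-free exponential bound for the $L_1$ error of partitioning estimates of a regression function. In *Probability and Statistical Decision Theory*, F. Konecny, J. Mogyoródi, W. Wertz, Eds., D. Reidel, pp. 67–76.

[4] Devroye, L. and Györfi, L. (1990). No empirical probability measure can converge in the total variation sense for all distributions. *Annals of Statistics* **18**, pp. 1496–1499.

[5] Györfi, L. and Kohler, M. (2005). Nonparametric estimation of conditional distributions. Preprint, November 9, 2005.

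[6] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, pp. 13–30.

[8] Li, M., Neykov, M. and Balakrishnan, S. (2021). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.

[9] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics* **24**, pp. 687–706.

[10] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[11] Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics* **18**, pp. 434–438.

[12] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13**, pp. 768–774.
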